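\documentclass{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}

\newcommand{\mb}{\mathbf}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mLB}{\mathrm{mLB}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Rate Loss in Vector Gaussian Rate-Distortion \\ with Variable Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether, in quadratic Gaussian rate-distortion with several decoders, the encoder gains from learning side information that all of the decoders share. With one decoder it does not, by a theorem of Wyner. We show that with two it can. Equivalently, the optimal rate is not determined by the conditional covariances at the decoders. For a family of bivariate two-decoder instances we find the rate at high resolution, to first order in a small parameter. The first-order coefficient depends on the source variance and lies strictly between those of the Minimax lower bound and the Gaussian achievable bound. For a three-decoder family with independent components we find the rate of the informed encoder exactly, and show that an uninformed encoder needs strictly more whenever the third decoder determines that rate.
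\end{abstract}

\section{Introduction}

In the Heegard-Berger problem~\cite{berger}, one message describes a source to several decoders, each of which has its own side information. We study the case in which the source and the side information are jointly Gaussian vectors and distortion is measured by mean square error (MSE).

For a single decoder this problem has \emph{no rate loss}: showing the side information to the encoder does not lower the rate~\cite{wyner} (see also~\cite{fleming}). One expression of this fact is that the rate depends on the conditional covariance $K_{\mb{X}|\mb{Y}}$ and not on the source covariance $K_{\mb{X}}$. The same feature appears in the solutions for degraded side information~\cite{berger}, for products of oppositely degraded sources~\cite{watanabe}, and for the three classes of two-decoder vector problems solved by Unal and Wagner~\cite{unal}. Each can be written in terms of the matrices $K_{\mb{X}|\mb{Y}_i}$ and the distortion constraints alone.

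Is this true of the rate-distortion function in general? The question has an operational meaning. Suppose that some observation $\mb{Y}_0$, say an earlier transmission, is available to \emph{every} decoder. Giving it to the encoder replaces $K_{\mb{X}}$ by $K_{\mb{X}|\mb{Y}_0}$ and changes nothing else. So we are asking whether Wyner's theorem survives the presence of a second decoder. To our knowledge this has not been considered before. It is known that an encoder can profit from side information held by only \emph{some} of the decoders~\cite{perron,laich}. That is a different effect, since such information enlarges the vector that the encoder can usefully describe. Shared side information is worthless to the Heegard-Berger scheme with Gaussian test channels.

We show that shared side information can nevertheless lower the rate. Our main example has two decoders, a source covariance $PI_2$ with $P>1$, and conditional covariances that depend on a small parameter $\delta$ but not on $P$. At high resolution the optimal rate lies below a simple reference rate by
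\[
\frac{P}{4P-2}\,\delta+O(\delta^2).
\]
The corresponding coefficient is $1/4$ for the Gaussian scheme and $1/2$ for the Minimax bound, the strongest of the four lower bounds in~\cite{unal}. These are the limits of the true coefficient as $P\to\infty$ and $P\to1$. In particular, the Minimax bound is not tight.

With diagonal conditional covariances and componentwise MSE constraints, two decoders have no rate loss, by \cite[Theorem~2]{unal}. Our second example shows that three decoders can have one. It adds a third decoder to a complementary delivery problem (cf.~\cite{kramer}), and we solve it exactly for the informed encoder.

The code in both examples sends a \emph{rotation of the block}, chosen so that the two halves of the rotated block have prescribed covariances. These must average to $K_{\mb{X}}$, which is how $K_{\mb{X}}$ enters. Non-Gaussian codes are known to outperform Gaussian ones in other Gaussian networks~\cite{abbe,liu}, but a better code does not by itself establish a rate loss. One also needs a converse that is sensitive to $K_{\mb{X}}$. Our main technical contribution is an entropy inequality with this property.

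Section~\ref{sec:def} defines the rate loss, and Section~\ref{sec:lower} proves the entropy inequality. The results for the two examples are stated in Section~\ref{sec:results}. Their direct and converse parts occupy Sections~\ref{sec:ach} and~\ref{sec:conv}, and Section~\ref{sec:end} records what remains open.

\section{Problem Definition}
\label{sec:def}

Let $\mb{X},\mb{Y}_1,\dots,\mb{Y}_m$ be jointly Gaussian with zero mean, where $\mb{X}=(X_1,\dots,X_k)^T$ and $K_{\mb{X}}\succ0$. Write $K_i=K_{\mb{X}|\mb{Y}_i}$. A superscript $n$ denotes $n$ i.i.d.\ copies. Logarithms are natural.

\begin{definition}
Fix distortion levels $D_{ij}\in(0,\infty]$. A rate $R$ is \emph{achievable} if for each $\epsilon>0$ there are an $n$ and a message $M=f(\mb{X}^n)$ with at most $e^{n(R+\epsilon)}$ values such that, for all $i$ and $j$, $X_j^n$ can be estimated from $(M,\mb{Y}_i^n)$ with average MSE at most $D_{ij}+\epsilon$.
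\end{definition}

Only the laws of the pairs $(\mb{X},\mb{Y}_i)$ matter, and two Gaussian observations of $\mb{X}$ with the same conditional covariance can be simulated from each other. The least achievable rate is therefore determined by $K_{\mb{X}}$, the $K_i$ and the $D_{ij}$. Holding the last two fixed, we denote it by $R[K_{\mb{X}}]$.

\begin{definition}
Let $K_0\succ0$ satisfy $K_i\preceq K_0\preceq K_{\mb{X}}$ for all $i$. The \emph{rate loss} is $R[K_{\mb{X}}]-R[K_0]$.
\end{definition}

We use the following known result. It is the Heegard-Berger bound applied to blocks, extended from finite alphabets by the quantization argument of~\cite{wyner}; see also~\cite{unalLP}.

\begin{lemma}[\cite{berger,timo}]
\label{lem:HB}
Let $(W,U_1,\dots,U_m)\lra\mb{X}^n\lra(\mb{Y}_1^n,\dots,\mb{Y}_m^n)$, where either $m=2$ or the $U_i$ are constant. If each Decoder $i$ can meet its constraints using $(W,U_i,\mb{Y}_i^n)$, then
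\begin{equation}
\label{eq:HB}
nR[K_{\mb{X}}]\le\max_i I(\mb{X}^n;W|\mb{Y}_i^n)+\sum_i I(\mb{X}^n;U_i|W,\mb{Y}_i^n).
\end{equation}
\end{lemma}

To interpret the rate loss, realize the side information as $\mb{Y}_i=(\mb{Y}_0,\mb{Y}_i')$. Here $K_{\mb{X}|\mb{Y}_0}=K_0$, and $\mb{Y}_i'$ is a linear function of $\mb{X}$ plus Gaussian noise independent of $(\mb{X},\mb{Y}_0)$. Call the encoder \emph{informed} if it observes $\mb{Y}_0^n$.

\begin{proposition}
\label{prop:loss}
The optimal rate of the informed encoder is $R[K_0]$, and $0\le R[K_{\mb{X}}]-R[K_0]\le\frac k2\log2$.
\end{proposition}

\begin{proof}
When all terminals know $\mb{Y}_0$, they can subtract the contribution of $E[\mb{X}|\mb{Y}_0]$. What remains is the instance with source covariance $K_0$, together with the independent common randomness $\mb{Y}_0^n$. The latter does not help, by Lemma~\ref{lem:HB} with $W=(M,\mb{Y}_0^n)$. This proves the first claim and the lower bound.

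The upper bound is in the spirit of Zamir's~\cite{zamir}. The uninformed encoder draws its own copy $\tilde{\mb{Y}}_0^n$ of $\mb{Y}_0^n$, conditionally independently given $\mb{X}^n$, and computes the message $M$ of an informed code using this copy. Apply Lemma~\ref{lem:HB} with $W=(M,\tilde{\mb{Y}}_0^n)$. The extra rate is at most $\max_i I(\mb{X};\tilde{\mb{Y}}_0|\mb{Y}_i)=\max_i\frac12\log|I+K_i(K_0^{-1}-K_{\mb{X}}^{-1})|\le\frac k2\log2$.
\end{proof}

\begin{notation}
We write $\mb{x}=X_1^n$ and $\mb{y}=X_2^n$, viewed as vectors in $\mathbb{R}^n$. The symbol $|\cdot|$ denotes the determinant of a matrix or the length of a vector.
\end{notation}

\begin{notation}
For random vectors in $\mathbb{R}^n$, or random $n\times n$ matrices, $\ip{a}{b}=\frac1nE\Tr(a^Tb)$ and $\|a\|^2=\ip{a}{a}$.
\end{notation}

\section{Lower Bound}
\label{sec:lower}

In this section $k=m=2$ and
\begin{equation}
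\label{eq:family}
K_{\mb{X}}=PI,\qquad
K_1^{-1}=\begin{pmatrix}1+\delta&c\\c&1\end{pmatrix},\qquad
K_2^{-1}=\begin{pmatrix}1&-c\\-c&1+\delta\end{pmatrix}.
\end{equation}
We put $g=1-1/P$ and $\kappa=1-1/(2P)$, and assume
\begin{equation}
\label{eq:range}
P>1,\qquad 0<c\le g/2,\qquad 0<\delta\le c^2 .
\end{equation}
Then $G_i=K_i^{-1}-I/P$ is positive definite. We may take $\mb{Y}_i$ to be $G_i\mb{X}$ plus independent Gaussian noise of covariance $G_i$.

Let $M$ be a finite-valued function of $\mb{X}^n$, and define
\[
h_i=\tfrac1nh(\mb{x},\mb{y}|M,\mb{Y}_i^n),\qquad
H_1=\tfrac1nh(\mb{x}|\mb{y},M,\mb{Y}_2^n),\qquad
H_2=\tfrac1nh(\mb{y}|\mb{x},M,\mb{Y}_1^n).
\]
These are finite because $M$ is finite-valued.

\begin{theorem}
\label{thm:ineq}
Under (\ref{eq:family}) and (\ref{eq:range}), for every $n$ and $M$,
\[
H_1+H_2-\frac{h_1+h_2}{2}\le\frac{\delta}{4\kappa}\Big(1+\frac{2\delta}{c^2}\Big).
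\]
\end{theorem}

The proof compares two estimation errors. For a standard Gaussian $\mb{N}\in\mathbb{R}^n$ independent of $(\mb{x},\mb{y})$, let
\[
\mb{e}_1(\mb{N})=\mb{x}-E[\mb{x}\,|\,\mb{y},M,\sqrt g\,\mb{x}+\mb{N}],\qquad
\mb{e}_2(\mb{N})=\mb{y}-E[\mb{y}\,|\,\mb{x},M,\sqrt g\,\mb{y}+\mb{N}].
\]
Given $\mb{y}$, the observation $\mb{Y}_2^n$ is equivalent to $\sqrt g\,\mb{x}+\mb{N}$. Hence $nH_1=h(\mb{x}|\mb{y},M,\sqrt g\,\mb{x}+\mb{N})$, and similarly for $H_2$. Let $\alpha_i=\|\mb{e}_i(\mb{N})\|^2$, which is at most $(g+1/P)^{-1}=1$, and let $s=\alpha_1+\alpha_2$. The orthogonality principle gives
\begin{equation}
\label{eq:orth}
\ip{\mb{e}_1(\mb{N})}{\mb{x}}=\alpha_1,\qquad
\ip{\mb{e}_2(\mb{N})}{\mb{y}}=\alpha_2,\qquad
\ip{\mb{e}_i(\mb{N})}{\mb{N}}=-\sqrt g\,\alpha_i .
\end{equation}
Finally, let
\[
r(\rho)=\ip{\mb{e}_1(\mb{N}')}{\mb{e}_2(\mb{N}'')},
\]
where $\mb{N}'$ and $\mb{N}''$ are jointly Gaussian, standard, have cross-covariance $\rho I$, and are independent of $(\mb{x},\mb{y})$.

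Our first lemma says that correlation between the two errors forces $h_1$ or $h_2$ up. The second says that the errors must be correlated once $s$ exceeds $1/\kappa$. The first proof uses two standard devices, the Gibbs variational bound and the exchangeability of the truth with a sample from the posterior.

\begin{lemma}
\label{lem:resample}
Let $0\le\rho\le c/g$, $\tau=c/g-\rho$ and $B=\delta+\delta^2/(3g)+4g\tau^2/3$. Then
\[
h_1\ge H_1+H_2+g\tau\,r(\rho)-\tfrac12\alpha_1B,\qquad
h_2\ge H_1+H_2-g\tau\,r(-\rho)-\tfrac12\alpha_2B .
\]
\end{lemma}

\begin{proof}
The substitution $(\mb{x},\mb{y})\to(\mb{y},-\mb{x})$ exchanges the decoders and replaces $r(\rho)$ by $-r(-\rho)$. So it suffices to prove the first inequality.

Let $\rho_0=c/g\le1/2$. Using independent standard Gaussian vectors $\mb{N}_1$ and $\mb{N}_2$, write the two noise components of $\mb{Y}_1^n$ as
\[
\mb{Z}_1=\sqrt g\,\big(\rho_0\mb{N}_2+\sqrt{1-\rho_0^2+\delta/g}\;\mb{N}_1\big),\qquad \mb{Z}_2=\sqrt g\,\mb{N}_2 .
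\]
Put $\mb{N}=\rho\mb{N}_2+\sqrt{1-\rho^2}\,\mb{N}_1$ and $\mb{N}^\perp=\sqrt{1-\rho^2}\,\mb{N}_2-\rho\mb{N}_1$. These are independent and standard. Since $0\le\rho_0^2-\rho^2\le\tau$, and the two square roots below sum to at least $\sqrt3$,
\begin{equation}
\label{eq:q}
q:=\|\mb{Z}_1-\sqrt g\,\mb{N}\|^2
=g\tau^2+g\Big(\sqrt{1-\rho_0^2+\delta/g}-\sqrt{1-\rho^2}\Big)^2\le B-\delta .
\end{equation}

Let $p$ be the density of $(\mb{x},\mb{y})$ given $M$. Where $p(\mb{x},\mb{y})>0$, define
\[
f_2(\mb{x},\mb{y};\mb{w})=\log\int\frac{p(\mb{x},\mb{y}')}{p(\mb{x},\mb{y})}
\exp\Big\{\mb{w}^T(\mb{y}'-\mb{y})-\frac g2|\mb{y}'-\mb{y}|^2\Big\}d\mb{y}',
\]
and define $f_1$ in the same way by integrating over the first argument. By Bayes' rule, $Ef_i(\mb{x},\mb{y};\sqrt g\,\mb{N})=nH_i$. The function $f_2$ is convex in $\mb{w}$, and its gradient at $\sqrt g\,\mb{N}$ is $-\mb{e}_2(\mb{N})$.

Write $\Delta=\mb{x}'-\mb{x}$. Applying Bayes' rule to $\mb{Y}_1^n$ and then integrating over $\mb{y}'$ gives
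\begin{align*}
nh_1&=E\log\iint\frac{p(\mb{x}',\mb{y}')}{p(\mb{x},\mb{y})}
\exp\Big\{\mb{Z}_1^T\Delta-\frac{g+\delta}2|\Delta|^2+(\mb{Z}_2-c\Delta)^T(\mb{y}'-\mb{y})-\frac g2|\mb{y}'-\mb{y}|^2\Big\}d\mb{y}'d\mb{x}'\\
&\ge E\log\int_{p(\mb{x}',\mb{y})>0}\frac{p(\mb{x}',\mb{y})}{p(\mb{x},\mb{y})}
\exp\Big\{\mb{Z}_1^T\Delta-\frac{g+\delta}2|\Delta|^2+f_2(\mb{x}',\mb{y};\mb{Z}_2-c\Delta)\Big\}d\mb{x}' .
\end{align*}
Let $\xi=\sqrt g\,\mb{x}+\mb{N}$. Draw $\mb{x}'$ from the law of $\mb{x}$ given $(\mb{y},M,\xi)$, conditionally independently of everything else. Its density is
\[
\frac{p(\mb{x}',\mb{y})}{p(\mb{x},\mb{y})}\exp\Big\{\sqrt g\,\mb{N}^T\Delta-\frac g2|\Delta|^2-f_1(\mb{x},\mb{y};\sqrt g\,\mb{N})\Big\}.
\]
Jensen's inequality with respect to this density yields
\begin{equation}
\label{eq:jensen}
h_1\ge H_1+\ip{\mb{Z}_1-\sqrt g\,\mb{N}}{\Delta}-\frac\delta2\|\Delta\|^2+\frac1nEf_2(\mb{x}',\mb{y};\mb{Z}_2-c\Delta).
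\end{equation}

We have $\|\Delta\|^2=2\alpha_1$ and $\ip{\mb{N}^\perp}{\Delta}=0$, and (\ref{eq:orth}) gives $\ip{\mb{N}}{\Delta}=\sqrt g\,\alpha_1$. By (\ref{eq:q}), the two middle terms of (\ref{eq:jensen}) therefore sum to
\[
\alpha_1\big(\sqrt g\,\ip{\mb{Z}_1}{\mb{N}}-g-\delta\big)=-\tfrac12\alpha_1(\delta+q)\ge-\tfrac12\alpha_1B .
\]

For the last term, note that $(\mb{x}',\mb{y},M,\xi)$ has the same law as $(\mb{x},\mb{y},M,\xi)$. Hence
\[
\mb{N}'=\xi-\sqrt g\,\mb{x}'=\mb{N}-\sqrt g\,\Delta
\qquad\text{and}\qquad
\mb{N}''=\rho\mb{N}'+\sqrt{1-\rho^2}\,\mb{N}^\perp
\]
are standard Gaussian, have cross-covariance $\rho I$, and are independent of $(\mb{x}',\mb{y},M)$. Moreover, $\mb{Z}_2-c\Delta=\sqrt g\,\mb{N}''-g\tau\Delta$. Let $\mb{e}_i'$ denote $\mb{e}_i$ with $\mb{x}'$ in place of $\mb{x}$. The convexity of $f_2$ gives
\[
\frac1nEf_2(\mb{x}',\mb{y};\mb{Z}_2-c\Delta)\ge H_2+g\tau\ip{\Delta}{\mb{e}_2'(\mb{N}'')}.
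\]
Since $E[\Delta|\mb{x}',\mb{y},M,\xi,\mb{N}^\perp]=\mb{e}_1'(\mb{N}')$, the inner product equals $r(\rho)$.
\end{proof}

\begin{lemma}
\label{lem:hermite}
For $0\le\rho\le1$, we have $r(\rho)-r(-\rho)\ge\rho\,s(\kappa s-1)$.
\end{lemma}

\begin{proof}
For fixed $(\mb{x},\mb{y})$, expand $\mb{e}_i(\mb{N})=\sum_{l\ge0}\mb{e}_{i,l}$, where $\mb{e}_{i,l}$ is the component of Hermite degree $l$ in $\mb{N}$. Mehler's formula gives $r(\rho)=\sum_l\rho^l\ip{\mb{e}_{1,l}}{\mb{e}_{2,l}}$. Thus
\begin{align*}
r(\rho)-r(-\rho)&\ge2\rho\ip{\mb{e}_{1,1}}{\mb{e}_{2,1}}-\rho\sum_{l\ge2}\big(\|\mb{e}_{1,l}\|^2+\|\mb{e}_{2,l}\|^2\big)\\
&=\rho\big(\|\mb{e}_{1,1}+\mb{e}_{2,1}\|^2+\|\mb{e}_{1,0}\|^2+\|\mb{e}_{2,0}\|^2-s\big).
\end{align*}
The vectors $\mb{x}$ and $\mb{y}$ have degree $0$ and squared norm $P$, while $\mb{N}$ has degree $1$ and norm $1$. By (\ref{eq:orth}) and the Cauchy-Schwarz inequality, $\|\mb{e}_{i,0}\|^2\ge\alpha_i^2/P$ and $\|\mb{e}_{1,1}+\mb{e}_{2,1}\|^2\ge gs^2$. The claim follows from $\alpha_1^2+\alpha_2^2\ge s^2/2$ and $g+1/(2P)=\kappa$.
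\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Let $\Theta=H_1+H_2-(h_1+h_2)/2$, $\omega=\kappa s-1$ and $\delta'=\delta+\delta^2/(3g)$. Note that $\omega\le1$. Averaging the two bounds of Lemma~\ref{lem:resample} and applying Lemma~\ref{lem:hermite}, we get
\[
4\kappa\Theta\le(1+\omega)\Big(\delta'+\tfrac43g\tau^2-2\tau(c-g\tau)\omega\Big)\qquad\text{for all }\tau\in[0,c/g].
\]
If $\omega\le0$, then $\tau=0$ gives $4\kappa\Theta\le\delta'$. If $\omega>0$, the second factor is at most $\delta'+\frac{10}3g\tau^2-2c\tau\omega$. Taking $\tau=3c\omega/(10g)$ and using $g\le1$,
\[
4\kappa\Theta\le\delta'+\omega\delta'-\tfrac3{10}c^2\omega^2\le\delta'+\frac{5\delta'^2}{6c^2}.
\]
By (\ref{eq:range}), $c^2\le g/4$, so $\delta'\le\delta+\delta^2/(12c^2)\le13\delta/12$. In both cases, therefore, $4\kappa\Theta\le\delta+2\delta^2/c^2$.
\end{proof}

\section{Rate-Loss Results}
\label{sec:results}

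We treat two families of instances.
\begin{enumerate}
\item \emph{Two decoders.} The covariances are as in (\ref{eq:family}). Decoder $i$ must reproduce $X_i$ with MSE $d$, and has no constraint on the other component. We denote the optimal rate by $R_P$.
\item \emph{Three decoders.} For $P\ge1$ and $u_0,v_0\in(0,1)$,
\[
K_{\mb{X}}=\diag(P,P,1),\quad K_1=\diag(1,0,0),\quad K_2=\diag(0,1,0),\quad K_3=\diag(u_0,v_0,1).
\]
Again Decoder $i$ reproduces only $X_i$. The MSE constraints are $d$, $d$ and $d_3$, with $d,d_3\in(0,1)$. We denote the optimal rate by $R^{(3)}_P$.
\end{enumerate}

For the first family we measure rates against
\[
R_{\mathrm{ref}}=\log\frac1d-\frac12\log(1+\delta-c^2),
\]
which for small $d$ is the rate that either decoder alone would need to obtain both components with MSE $d$.

\begin{theorem}
\label{thm:two}
If (\ref{eq:range}) holds and $0<d\le1/2$, then
\[
\frac14\log\Big(1+\frac\delta\kappa\Big)-d\;\le\;R_{\mathrm{ref}}-R_P\;\le\;\frac{\delta}{4\kappa}\Big(1+\frac{2\delta}{c^2}\Big),
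\qquad \kappa=1-\frac1{2P}.
\]
\end{theorem}

We compare this with the existing bounds. Let $R_G$ be the infimum of the rates given by (\ref{eq:HB}) over all $n$ and all auxiliaries jointly Gaussian with $\mb{X}^n$. This includes the bound of \cite[Theorem~5]{unal} and time sharing. The Minimax bound \cite[Theorem~1]{unal} is
\[
R_{\mLB}=\sup_{\mb{Y}}\inf_{W,U,V}\max\big\{I(\mb{X};W,U|\mb{Y}_1)+I(\mb{X};V|W,U,\mb{Y}),\;
I(\mb{X};W,V|\mb{Y}_2)+I(\mb{X};U|W,V,\mb{Y})\big\}.
\]
Here $\mb{X}\lra\mb{Y}\lra(\mb{Y}_1,\mb{Y}_2)$ for some coupling of the side information, $(W,U,V)\lra\mb{X}\lra(\mb{Y},\mb{Y}_1,\mb{Y}_2)$, and the constraints must be met from $(W,U,\mb{Y}_1)$ and $(W,V,\mb{Y}_2)$. None of $\mb{Y},W,U,V$ need be Gaussian.

\begin{corollary}
\label{cor:slopes}
Fix $P>1$ and $0<c\le(1-1/P)/2$. As $\delta\to0$, uniformly in $0<d\le\delta^2$,
\[
R_{\mathrm{ref}}-R_G=\frac\delta4+O(\delta^2),\qquad
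R_{\mathrm{ref}}-R_P=\frac{P\delta}{4P-2}+O(\delta^2),\qquad
R_{\mathrm{ref}}-R_{\mLB}=\frac\delta2+O(\delta^2).
\]
Thus $R_{\mLB}<R_P<R_G$ for small $\delta$. If $1<P_0<P$ and $c\le(1-1/P_0)/2$, the rate loss for $K_0=P_0I$ is
\[
R_P-R_{P_0}=\frac{(P-P_0)\,\delta}{2(2P-1)(2P_0-1)}+O(\delta^2).
\]
\end{corollary}

The statements about $R_P$ follow at once from Theorem~\ref{thm:two}. The other two expansions are proved in Appendix~\ref{app:bounds}.

\begin{remark}
For a specific instance take $c=1/4$, $\delta=10^{-3}$ and $d=10^{-5}$. Theorem~\ref{thm:two} gives $R_{10}-R_2>5\times10^{-5}$. Taking $\ell$ independent copies multiplies both rates by $\ell$, because a code for the copies is a code of $\ell$ times the length for one copy. Together with Proposition~\ref{prop:loss}, this shows that the largest two-decoder rate loss grows linearly in the dimension.
\end{remark}

For the second family, put $t=1/d-1$ and
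\[
R^*=\frac12\log\frac1{d_3}+\frac12\log\big(1+t(u_0+v_0-u_0v_0)\big).
\]

\begin{theorem}
\label{thm:three}
For all $u_0,v_0,d,d_3\in(0,1)$,
\[
R^{(3)}_1=\max\Big\{\frac12\log\frac1d,\;R^*\Big\}.
\]
If $R^*\ge\frac12\log\frac1d$, then $R^{(3)}_P>R^{(3)}_1$ for every $P>1$.
\end{theorem}

\begin{remark}
The zeros in $K_1$ and $K_2$ are not essential to the loss. Replacing them by a small $\epsilon>0$ cannot decrease $R^{(3)}_P$. For $P=1$, the code of Proposition~\ref{prop:ach3} below still applies with squared correlation $(1-d)/(1-\epsilon)$, and its rate bound is continuous at $\epsilon=0$. So for invertible diagonal $K_i$ and componentwise MSE constraints, three is the least number of decoders for which a rate loss occurs.
\end{remark}

\section{Achievable Scheme}
\label{sec:ach}

Let $n$ be even, and let $\mathsf{X}$ be the $n\times2$ matrix with columns $\mb{x}$ and $\mb{y}$. Its rows are i.i.d.\ with covariance $K\succ0$. The common message will be an $n\times n$ orthogonal matrix $Q$.

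\begin{lemma}
\label{lem:rotation}
Let $\Lambda_1,\Lambda_2\succ0$ satisfy $\Lambda_1+\Lambda_2=2K$. Let $\mathsf{T}$ have independent Gaussian rows, the first $n/2$ with covariance $\Lambda_1$ and the rest with covariance $\Lambda_2$. There is a coupling of $\mathsf{X}$, $\mathsf{T}$ and a random orthogonal matrix $Q$ such that, in the Frobenius norm, $E\|Q\mathsf{X}-\mathsf{T}\|_F^2=o(n)$, and
\begin{equation}
\label{eq:rot1}
I(\mathsf{X};Q)\le\frac n4\sum_{j=1}^2\log\frac{|K|}{|\Lambda_j|}.
\end{equation}
If $\mathsf{Y}=\mathsf{X}G^{1/2}+\mathsf{Z}$, where $G\succeq0$ and $\mathsf{Z}$ is independent standard Gaussian noise, then
\begin{equation}
\label{eq:rot2}
I(\mathsf{X};Q|\mathsf{Y})\le\frac n4\sum_{j=1}^2\log\frac{|\Lambda_j^{-1}+G|}{|K^{-1}+G|}+o(n).
\end{equation}
\end{lemma}

\begin{proof}
Take $\mathsf{T}$, $Q$ and $S$ independent, with $Q$ Haar distributed and $S$ having the Wishart law of $\mathsf{X}^T\mathsf{X}$. Put $S'=\mathsf{T}^T\mathsf{T}$ and define $\mathsf{X}=Q^T\mathsf{T}S'^{-1/2}S^{1/2}$. The matrix $Q^T\mathsf{T}S'^{-1/2}$ is a uniformly random orthonormal pair independent of $S$, so $\mathsf{X}$ has the required law. Also $\|Q\mathsf{X}-\mathsf{T}\|_F=\|S^{1/2}-S'^{1/2}\|_F$. Both $S/n$ and $S'/n$ converge to $K$ in $L^1$, which gives the first claim.

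Since $\mathsf{X}$ is a function of $Q^T\mathsf{T}$ and $S$,
\[
I(\mathsf{X};Q)\le I(Q^T\mathsf{T};Q)=h(Q^T\mathsf{T})-h(\mathsf{T}).
\]
The rows of $Q^T\mathsf{T}$ have average covariance $K$, so the Gaussian entropy bound gives (\ref{eq:rot1}).

The matrix $Q\mathsf{Z}$ is standard Gaussian and independent of $(Q,\mathsf{X},\mathsf{T})$. So in half $j$ the rows of $Q\mathsf{Y}$ have average covariance $I+G^{1/2}\Lambda_jG^{1/2}+o(1)$, and
\[
I(\mathsf{Y};Q)\ge h(\mathsf{Y})-h(Q\mathsf{Y})\ge\frac n4\sum_{j=1}^2\log\frac{|I+GK|}{|I+G\Lambda_j|}-o(n).
\]
Subtracting this from (\ref{eq:rot1}) gives (\ref{eq:rot2}).
\end{proof}

In the next two proofs the distortion constraints are met up to $o(1)$ as $n\to\infty$, which suffices by the definition of achievability.

\begin{proposition}
\label{prop:ach2}
Under the hypotheses of Theorem~\ref{thm:two}, $R_P\le R_{\mathrm{ref}}-\frac14\log(1+\delta/\kappa)+d$.
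\end{proposition}

\begin{proof}
Let $W=Q$, with $\Lambda_1=\diag(d,2P-d)$ and $\Lambda_2=\diag(2P-d,d)$. By symmetry we need only describe Decoder 1. With $\kappa'=g+1/(2P-d)$, the determinants $A_j=|\Lambda_j^{-1}+G_1|$ are
\[
A_1=(1/d+g+\delta)\kappa'-c^2,\qquad A_2=(1/d+g)(\kappa'+\delta)-c^2 .
\]
On the first half of the rotated block, estimating $Q\mb{x}$ by zero gives MSE $d+o(1)$. On the second half, a linear estimate from the rotated side information gives MSE $\nu+o(1)$, where
\[
\nu=\frac{1/d+g}{A_2}\ge\frac1{1+\delta}>d .
\]
Let $U_1$ be the second half of $Q\mb{x}$ plus independent Gaussian noise of variance $(1/d-1/\nu)^{-1}$. A linear estimate now attains MSE $d+o(1)$ there too. The Gaussian entropy bound gives $I(\mb{X}^n;U_1|Q,\mb{Y}_1^n)\le\frac n4\log(\nu/d)+o(n)$. By Lemmas~\ref{lem:HB} and~\ref{lem:rotation},
\begin{equation}
\label{eq:achrate}
R_P\le\frac14\log\frac{A_1A_2}{(1+\delta-c^2)^2}+\frac12\log\frac\nu d
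=R_{\mathrm{ref}}+\frac12\log(1+gd)-\frac14\log\frac{A_2}{A_1}.
\end{equation}
Since $2P-d\ge3/2$, $\kappa\ge1/2$ and $\delta\le1/4$,
\[
A_2-A_1=\delta\Big(\frac1d-\frac1{2P-d}\Big)\ge\frac\delta d\Big(1-\frac{2d}3\Big),\qquad
A_1\le\frac\kappa d\Big(1+\frac{5d}4\Big)\Big(1+\frac{2d}3\Big).
\]
Hence $A_2/A_1\ge1+(\delta/\kappa)\max\{0,1-3d\}$, and so $\log(A_2/A_1)\ge\log(1+\delta/\kappa)-3d/2$. Substituting into (\ref{eq:achrate}) completes the proof.
\end{proof}

The source of the saving is visible on the first half of the block. There the rotation nearly \emph{doubles} the variance of $X_2$, whereas conditioning on a Gaussian description can only reduce a variance. This lowers the cost of the common message for Decoder 1, which does not want $X_2$. Decoder 2 needs a longer private message in return, but the increase is smaller than the saving because Decoder 2 has the better side information about $X_2$. Doubling the variance changes its inverse by $1/(2P)$, so the effect fades as $P$ grows.

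\begin{proposition}
\label{prop:ach3}
$R^{(3)}_1\le\max\{\frac12\log\frac1d,R^*\}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:rotation} with $K=I$, where $\Lambda_1$ and $\Lambda_2$ have unit diagonal and off-diagonal entries $\sqrt{1-d}$ and $-\sqrt{1-d}$. Let $W$ consist of $Q$ and an independent Gaussian description of $X_3^n$ with MSE $d_3$. Given $Q$, each of $\mb{x}$ and $\mb{y}$ can be estimated from the other with MSE $d+o(1)$. Decoders 1 and 2 know $X_3^n$, so by (\ref{eq:rot1}) their terms in (\ref{eq:HB}) are at most $\frac n2\log\frac1d$. For Decoder 3, use (\ref{eq:rot2}) with $G=\diag(1/u_0-1,1/v_0-1)$. Since
\[
\frac{|\Lambda_j^{-1}+G|}{|I+G|}=\frac{1-(1-d)(1-u_0)(1-v_0)}{d}=1+t(u_0+v_0-u_0v_0),
\]
its term is at most $nR^*+o(n)$.
\end{proof}

\section{Converse Results}
\label{sec:conv}

\subsection{Converse for Two Decoders}

Consider a code with MSE at most $d'=d+\epsilon$ at both decoders, and use the notation of Section~\ref{sec:lower}. The chain rule and the Gaussian entropy bound give
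\[
h_1\le\tfrac12\log(2\pi ed')+H_2,\qquad h_2\le\tfrac12\log(2\pi ed')+H_1 .
\]
Adding these and applying Theorem~\ref{thm:ineq},
\[
\frac{h_1+h_2}2\le\log(2\pi ed')+\frac{\delta}{4\kappa}\Big(1+\frac{2\delta}{c^2}\Big).
\]
On the other hand, for $i\in\{1,2\}$,
\[
\tfrac1nH(M)\ge\tfrac1nI(\mb{X}^n;M|\mb{Y}_i^n)=\log(2\pi e)-\tfrac12\log(1+\delta-c^2)-h_i .
\]
Average over $i$ and let $\epsilon\to0$. With Proposition~\ref{prop:ach2}, this proves Theorem~\ref{thm:two}.

\subsection{Converse for Three Decoders}

Let $P\ge1$. For $a,b\ge1$, define the observations
\[
\xi_a=(a-1/P)\mb{x}+\mb{B}_{a-1/P},\qquad \eta_b=(b-1/P)\mb{y}+\mb{B}'_{b-1/P},
\]
where $\mb{B}$ and $\mb{B}'$ are independent Brownian motions in $\mathbb{R}^n$, independent of the source. These leave conditional variances $u=1/a$ and $v=1/b$. For a message $M$, set
\[
\Psi(u,v)=\exp\Big\{\frac2nH(M|X_3^n,\xi_{1/u},\eta_{1/v})\Big\},\qquad u,v\in[0,1].
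\]
Here $u=0$ means that $\mb{x}$ is revealed, and $v=0$ that $\mb{y}$ is. The function $\Psi$ is nondecreasing in each variable.

Let $\Sigma$ be the random covariance matrix of $(\mb{x},\mb{y})$ given $(M,X_3^n,\xi_a,\eta_b)$, with blocks $\Sigma_{xx},\Sigma_{xy},\Sigma_{yx},\Sigma_{yy}$. Put $\alpha=\ip{I}{\Sigma_{xx}}\le u$ and $\beta=\ip{I}{\Sigma_{yy}}\le v$. We use two standard facts. The first is the I-MMSE relation~\cite{guo}: the derivative in $b$ of $h(\mb{x},\mb{y}|M,X_3^n,\xi_a,\eta_b)$ is $-n\beta/2$. The second is the filtering equation for the conditional covariance~\cite{liptser}: for fixed $a$ and $i,j\in\{x,y\}$,
\begin{equation}
\label{eq:filter}
\Sigma_{ij}(b)+\int_1^b\Sigma_{iy}(b')\Sigma_{yj}(b')\,db'\quad\text{is a martingale in }b.
\end{equation}
In particular, $\partial_b\alpha=-\|\Sigma_{xy}\|^2$ and $\partial_b\beta=-\|\Sigma_{yy}\|^2$. Since $\Psi=(2\pi e)^2uv\exp\{-\frac2nh(\mb{x},\mb{y}|M,X_3^n,\xi_a,\eta_b)\}$, differentiation gives
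\begin{equation}
\label{eq:costa}
\beta=v-v^2\,\frac{\partial_v\Psi}{\Psi},\qquad
\partial_v^2\Psi=-\frac{\Psi}{v^4}\,\|\Sigma_{yy}-\beta I\|^2 .
\end{equation}
The same identities hold with $u$, $\alpha$ and $\Sigma_{xx}$, and also when the other component is revealed. So $\Psi$ is concave in each variable separately, which is Costa's entropy power inequality~\cite{costa}. Monotonicity extends the concavity to the endpoint $0$.

Suppose that the code has distortions at most $d'=d+\epsilon$ and $d_3+\epsilon$, and let $t'=1/d'-1$. Then $\Psi(0,0)=1$, while the constraints at Decoders 1 and 2 give $\Psi(1,0)\ge1+t'$ and $\Psi(0,1)\ge1+t'$. Therefore
\begin{equation}
\label{eq:bilinear}
\Psi(u,v)\ge(1-v)\Psi(u,0)+v\Psi(0,1)\ge1+t'(u+v-uv).
\end{equation}
At Decoder 3,
\begin{equation}
\label{eq:dec3}
\tfrac1nH(M)\ge\tfrac1nI(X_3^n;M|\mb{Y}_3^n)+\tfrac1nH(M|X_3^n,\mb{Y}_3^n)
\ge\frac12\log\frac1{d_3+\epsilon}+\frac12\log\Psi(u_0,v_0).
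\end{equation}
Also $\frac1nH(M)\ge\frac12\log\Psi(1,0)$. Letting $\epsilon\to0$, we get $R^{(3)}_P\ge\max\{\frac12\log\frac1d,R^*\}$ for all $P\ge1$. With Proposition~\ref{prop:ach3}, this gives the formula for $R^{(3)}_1$.

Now suppose that $R^{(3)}_P=R^*$. Take a sequence of codes with $\epsilon\to0$ and rates tending to $R^*$. The difference between the left and right sides of (\ref{eq:bilinear}) is nonnegative and concave in each variable. By (\ref{eq:dec3}) it tends to zero at $(u_0,v_0)$. A nonnegative concave function on $[0,1]$ is at most $1/\min\{u_0,1-u_0\}$ times its value at $u_0$. Applying this in each variable, we find that
\begin{equation}
\label{eq:limit}
\Psi(u,v)\to\Psi^*(u,v):=1+t(u+v-uv)\quad\text{uniformly on }[0,1]^2 .
\end{equation}
The following lemma thus completes the proof of Theorem~\ref{thm:three}.

\begin{lemma}
\label{lem:rigid}
If $P>1$ and $t>0$, then no sequence of messages, of any block lengths, satisfies (\ref{eq:limit}).
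\end{lemma}

\begin{proof}
See Appendix~\ref{app:rigid}.
\end{proof}

\section{Concluding Remarks}
\label{sec:end}

Corollary~\ref{cor:slopes} shows that a general solution of the two-decoder problem must involve $K_{\mb{X}}$. The loss that it exhibits is numerically small, and we do not know how close the loss can come to the half bit per dimension allowed by Proposition~\ref{prop:loss}. Our proof of the strict inequality in Theorem~\ref{thm:three} gives no numerical gap. In both families the decoders want different components, so we have not settled whether a loss can occur when all decoders have constraints on the trace of the error covariance.

Theorem~\ref{thm:two} determines the high-resolution rate only up to $O(\delta^2)$. We expect that the slack is in the converse.

\begin{conjecture}
Fix $P$ and $c$ as in (\ref{eq:range}). For all sufficiently small $\delta$, $R_{\mathrm{ref}}-R_P\to\frac14\log(1+\delta/\kappa)$ as $d\to0$.
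\end{conjecture}

\appendices

\section{}
\label{app:bounds}

\begin{proof}[Proof of Corollary~\ref{cor:slopes}]
\emph{The Gaussian bound.} Conditioning on Gaussian auxiliaries adds a positive semidefinite matrix, determined by the test channel, to the inverse covariance of $\mb{X}^n$ given $\mb{Y}_i^n$. The rate in (\ref{eq:HB}) and the distortions depend only on these inverse covariances, so $R_G$ does not depend on $P$. Since $R_G\ge R_P$, letting $P\to\infty$ in Theorem~\ref{thm:two} gives $R_{\mathrm{ref}}-R_G\le\frac\delta4(1+2\delta/c^2)$.

For the other direction take $n=2$. Let $W$ observe $X_1$ at the first time and $X_2$ at the second, each in noise of variance $d$. The resulting inverse covariances are those in the proof of Proposition~\ref{prop:ach2} with $g=\kappa'=1$. The same private messages give $R_{\mathrm{ref}}-R_G\ge\frac14\log(1+\delta)-d$.

\emph{The Minimax bound.} Let $W$ be constant, and let $U$ and $V$ observe $X_1$ and $X_2$ in independent Gaussian noises of variance $d$. For every admissible $\mb{Y}$, the Markov conditions give $I(\mb{X};V|U,\mb{Y})\le I(\mb{X};V|U,\mb{Y}_2)$. The variance of $X_1$ given $\mb{Y}_1$ is $1/(1+\delta-c^2)$, and that of $X_2$ given $(U,\mb{Y}_2)$ is $1/(1+\delta)+O(d)$. The second term of the maximum is symmetric, so
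\[
R_{\mLB}\le R_{\mathrm{ref}}-\tfrac12\log(1+\delta)+O(d).
\]
Conversely, choose a Gaussian $\mb{Y}$ with $K_{\mb{X}|\mb{Y}}^{-1}=K_2^{-1}+\diag(\delta+4c^2/\delta,0)$. This matrix dominates both $K_i^{-1}$, so $\mb{Y}$ is admissible. The variance of $X_2$ given $(X_1,\mb{Y})$ is $1/(1+\delta)$. For any feasible $(W,U,V)$, the chain rule and the Markov conditions give
\begin{align*}
I(\mb{X};W,U|\mb{Y}_1)+I(\mb{X};V|W,U,\mb{Y})
&\ge I(X_1;W,U|\mb{Y}_1)+I(X_2;W,U,V|X_1,\mb{Y})\\
&\ge\frac12\log\frac1{(1+\delta-c^2)d}+\frac12\log\frac1{(1+\delta)d}.
\end{align*}
The last expression equals $R_{\mathrm{ref}}-\frac12\log(1+\delta)$.
\end{proof}

\section{}
\label{app:rigid}

We show that (\ref{eq:limit}) would force $\Sigma_{xy}$ to remain essentially the same matrix, up to scale, as $b$ varies. We then show that this is impossible when $\eta_1$ carries noise, that is, when $P>1$. Following a conditional covariance process in order to study near-equality in an entropy power inequality is an idea used in~\cite{eldan}.

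\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Suppose that (\ref{eq:limit}) holds. Limits below are taken along the sequence.

\emph{Step 1: limiting moments.} By concavity, the first partial derivatives of $\Psi$ converge to those of $\Psi^*$ on $(0,1)^2$, and they are locally uniformly bounded. By (\ref{eq:costa}),
\[
\alpha\to\alpha^*=\frac{u(1+tv)}{\Psi^*},\qquad \beta\to\beta^*=\frac{v(1+tu)}{\Psi^*}.
\]
Since $\Psi^*$ is affine in each variable, integrating the second identity in (\ref{eq:costa}) shows that
\[
\varepsilon:=\|\Sigma_{xx}-\alpha I\|+\|\Sigma_{yy}-\beta I\|
\]
tends to zero in $L^2$ on compact subsets of $(0,1)^2$. After passing to a subsequence, we can fix $u\in(0,1)$ so that $\varepsilon\to0$ in $L^2$ on every compact interval of $b>1$. From now on, all quantities are functions of $b$. Direct computation gives
\[
\partial_b\beta^*=-(\beta^*)^2,\qquad \partial_b\alpha^*=-\chi(\beta^*)^2,\qquad \alpha^*(1)=u,
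\qquad\text{where }\chi=\frac{t(1+t)u^2}{(1+tu)^2}>0 .
\]
Because $\partial_b\alpha=-\|\Sigma_{xy}\|^2$, on every such interval
\begin{equation}
\label{eq:mass}
\int\|\Sigma_{xy}\|^2\,db\to\int\chi(\beta^*)^2\,db .
\end{equation}

\emph{Step 2: truncation.} Let $C(b)$ be $\Sigma_{xy}(b)$ with each singular value $\sigma$ replaced by $\min\{\sigma,1\}$. If $\mb{p}$ and $\mb{q}$ are the singular vectors for $\sigma$, then $\Sigma\succeq0$ and $\alpha,\beta\le1$ imply
\[
2(\sigma-1)\le\mb{p}^T(\Sigma_{xx}-\alpha I)\mb{p}+\mb{q}^T(\Sigma_{yy}-\beta I)\mb{q}.
\]
Hence $\|\Sigma_{xy}(b)-C(b)\|\le\varepsilon(b)$, and (\ref{eq:mass}) also holds for $C(b)$. Note that $\|C(b)\|\le1$.

Fix $\bar b_0\in(1,2)$. Averaging over intervals that shrink slowly enough, we can choose $b_0\to\bar b_0$ and $b_1\to2$ along the sequence such that, with $C=C(b_0)$,
\begin{equation}
\label{eq:choice}
\varepsilon(b_0)\to0,\qquad
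\|C\|^2\ge\chi\beta^*(\bar b_0)^2-o(1),\qquad
\|\Sigma_{xy}(b_1)\|^2\le\chi\beta^*(2)^2+o(1).
\end{equation}

\emph{Step 3: $\Sigma_{xy}$ is constant up to scale.} For $b\ge b_0$ let $\phi(b)=\ip{C}{\Sigma_{xy}(b)}$. Then $\phi(b_0)\ge\|C\|^2$, and by (\ref{eq:filter}),
\[
\phi'=-\beta\phi-\ip{C}{\Sigma_{xy}(\Sigma_{yy}-\beta I)}.
\]
Since $C$ has operator norm at most $1$, the last term has magnitude at most $\varepsilon\|\Sigma_{xy}\|$. Its integral over $[b_0,b_1]$ tends to zero, by (\ref{eq:mass}) and the Cauchy-Schwarz inequality. Let
\[
\lambda=\exp\Big(-\int_{\bar b_0}^2\beta^*\,db\Big)=\frac{\beta^*(2)}{\beta^*(\bar b_0)},\qquad C'=\frac{\Sigma_{xy}(b_1)}{\lambda}.
\]
Then $\ip{C}{C'}=\phi(b_1)/\lambda\ge\|C\|^2-o(1)$, while (\ref{eq:choice}) gives $\|C'\|^2\le\|C\|^2+o(1)$. Therefore $\|C'-C\|\to0$.

\emph{Step 4: the contradiction.} Put $g_j=b_j-1/P$ and $\zeta=\eta_{b_0}-(g_0/g_1)\eta_{b_1}$. This is a value of a Brownian bridge. It is Gaussian with covariance $\theta I$, where $\theta=g_0(1-g_0/g_1)$. It is independent of $(M,X_3^n,\xi_a,\eta_{b_1})$, of which $C'$ is a function. Let
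\[
\mb{m}=E[\mb{x}|M,X_3^n,\xi_a,\eta_{b_0}]-E[\mb{x}|\xi_a].
\]
Then $\|\mb{m}\|^2=u-\alpha(b_0)$, and the Jacobian of $\mb{m}$ with respect to $\eta_{b_0}$ is $\Sigma_{xy}(b_0)$. Gaussian integration by parts in $\zeta$ gives
\[
\theta\,\ip{C'}{\Sigma_{xy}(b_0)}=\ip{\mb{m}}{C'\zeta}\le\sqrt{\theta\,(u-\alpha(b_0))}\;\|C'\| .
\]
Both $C'$ and $\Sigma_{xy}(b_0)$ are within $o(1)$ of $C$. Taking limits and using (\ref{eq:choice}), we obtain
\[
u-\alpha^*(\bar b_0)\ge\frac{(\bar b_0-1/P)(2-\bar b_0)}{2-1/P}\;\chi\,\beta^*(\bar b_0)^2 .
\]
As $\bar b_0\downarrow1$, the left side tends to zero. Since $P>1$, the right side has a positive limit. This is a contradiction.
\end{proof}

\end{document}
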